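# The Time Complexity of Hidden Cluster Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $L_\infty$ *hidden cluster* problem, we are given $m$ points in $n$ dimensions and must keep as many dimensions as possible, subject to the points forming $\ell$ clusters of radius $r$. Charikar, Guruswami, Kumar, Rajagopalan and Sahai attain the optimal number of dimensions at radius $3r$ in time $(mn)^{O(\ell^2)}$. The known lower bound on this exponent is linear in $\ell$.

We determine the trade-off between radius, number of dimensions and running time, assuming the Exponential Time Hypothesis. Let the radius be relaxed by a factor $\alpha\ge3$, and put $s=\lfloor(\alpha-1)/2\rfloor$. The optimal exponent is then $\ell^{1+1/s\pm o(1)}$. Giving up a factor $2^{\ell^b}$ in the number of dimensions, for $0\le b\le1/s$, changes it to $\ell^{1+1/s-b\pm o(1)}$.

For real-valued features and a given set of permitted centers, we determine the exponent up to a constant factor: it is the maximum number of edges in an $\ell$-vertex graph with no cycle of length at most $2s$. Evaluating the complexity of this feature selection problem is thus equivalent to solving the girth problem of Erdős.

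## 1 Introduction

A collection of documents or customer records may fall into a few tight groups on some of its attributes and look shapeless when all attributes are used. If the groups were known, it would be easy to find the relevant attributes. If the attributes were known, finding the groups would be ordinary clustering. The difficulty is that both must be found together.

Charikar, Guruswami, Kumar, Rajagopalan and Sahai [6] formalized this task as the *hidden cluster* problem. For $\ell$ clusters in the $L_\infty$ metric, their algorithm guesses the centers and one separating dimension for each pair of centers. It keeps the optimal number of dimensions and loses a factor 3 in the radius. Its running time contains the factor $n^{\binom\ell2}$, where $n$ is the number of dimensions, and $n$ is exactly the quantity that is large in applications.

They single out the dependence on $\ell$ as a shortcoming, and give evidence that some exponential dependence is unavoidable. This leaves the actual cost of the problem open. Must one pay for every *pair* of clusters? Can a worse radius, or fewer dimensions, buy a faster algorithm?

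**Our contributions.** We answer both questions, under the Exponential Time Hypothesis (ETH). The quadratic exponent is essentially necessary for every radius factor below 5. At 5 the optimal exponent drops to $\ell^{3/2}$, at 7 to $\ell^{4/3}$, and so on through the odd integers. Between consecutive odd integers nothing is gained. The faster algorithms are deterministic and still keep the optimal number of dimensions.

Giving up dimensions helps much less. To divide the exponent by $t$, one must lose a factor roughly exponential in $t$, and such a loss suffices. Precise statements are in Section 2.

**Real vs. metric features.** In [6], each dimension carries an arbitrary metric. In that model our bounds on the exponent match up to a factor $\ell^{o(1)}$. When each dimension is the real line, they match up to a constant factor. Their common value is $\gamma_s(\ell)$, the maximum number of edges in an $\ell$-vertex graph with no cycle of length at most $2s$.

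Classical arguments give $\Omega(\ell^{1+1/(2s-1)})\le\gamma_s(\ell)\le\ell^{1+1/s}+\ell$. The girth conjecture of Erdős [8] asserts that the upper bound has the right order. It is known for $s=1,2,3,5$ (see [5, 18]) and, to our knowledge, open otherwise. We do not assume it. Instead, we show that it controls the running time. For example, under ETH, radius factor 9 can be achieved with exponent $o(\ell^{5/4})$ if and only if $\gamma_4(\ell)=o(\ell^{5/4})$.

**Related work.** Charikar et al. [6] show that radius factors below 2 are NP-hard under randomized reductions already for two clusters, as are factors below 3 when the centers are specified. Froese et al. [12] study feature selection problems from [6] in the parameterized setting. Bandyapadhyay et al. [4] study a variant for categorical data, and show that under ETH its exponent cannot be $o(\ell)$, even at radius zero. We know of no earlier superlinear lower bound on the exponent for a radius factor $\alpha\ge3$, and of no earlier subquadratic upper bound.

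Our techniques draw on the theory of spanners. The girth argument in Lemma 2 is that of Althöfer et al. [1], run backwards in time. The ball-growing thresholds and the sampling by levels follow Awerbuch [2] and Thorup and Zwick [17]. Graphs of large girth give lower bounds on embedding dimension [16] and on the size of distance oracles [17]. Those are bounds on the size of a representation, whereas ours concern running time.

Our reductions represent local assignments as in [10] and use a device similar to Feige's partition systems [9]. They start from the hardness of parameterized constraint satisfaction [3, 15]; see also [13].

## 2 A framework for the running time of hidden clustering

Let $S$ be a collection of $m$ points, not necessarily distinct, in a product of $n$ metric spaces. Write $d_j$ for distance in dimension $j$. The instance is *real* if every one of these spaces is the real line.

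**Hidden cluster problems.** We are also given a radius $r$, an integer $\ell\ge2$, and a set $F\subseteq S$ of permitted centers. A *solution* consists of a set $C\subseteq F$ of $\ell$ centers, an assignment $\sigma:S\to C$, and a set $K$ of dimensions. Its radius is
$$\max_{x\in S}\ \max_{j\in K}\ d_j(x,\sigma(x)).$$
Let OPT be the largest $|K|$ among solutions of radius at most $r$. An *$(\alpha,\beta)$-approximation algorithm* returns a solution of radius at most $\alpha r$ with $|K|\ge\mathrm{OPT}/\beta$.

The two versions considered in [6] are $F=S$ (*free centers*) and $|F|=\ell$ (*specified centers*). Our algorithms work for every $F$.

**Exponents.** An algorithm has *exponent* $g(\ell)$ if it runs in time $f(\ell)(mn)^{g(\ell)}$ for some computable $f$. Comparisons of distances have unit cost.

ETH [14] states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{cv})$. Gap-ETH makes the same assertion, for randomized algorithms, about distinguishing satisfiable formulas from those in which every assignment violates a fixed fraction of the clauses.

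**Our results.** Fix an integer $s\ge1$ and a real number $\alpha\in[2s+1,2s+3)$.

(i) *Arbitrary metrics.* There is a $(2s+1,1)$-approximation algorithm with exponent $O(\ell^{1+1/s})$ (Theorem 6). For $0\le b\le1/s$, there is a $(2s+1,2^{\ell^b})$-approximation algorithm with exponent $O(\ell^{1+1/s-b}\lg^2\ell)$ (Theorem 8). Under ETH, no $(\alpha,2^{\ell^b})$-approximation algorithm has exponent $\ell^{1+1/s-b-\eta}$ for any $\eta>0$. This lower bound holds for both free and specified centers (Theorem 13).

(ii) *Real instances.* There is a $(2s+1,1)$-approximation algorithm with exponent $\gamma_s(\ell)+O(\ell)$ (Theorem 6). Under ETH, every $(\alpha,1)$-approximation algorithm has exponent $\Omega(\gamma_s(\ell))$, even with specified centers. Under Gap-ETH, exponent $o(\gamma_s(\ell))$ is impossible for every constant $\beta$, and this extends to free centers when $\alpha<2s+2$ (Theorem 15).

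For $\beta=1$, with $F$ part of the input, the first few optimal exponents under ETH are as follows.

| $\alpha$ | $[3,5)$ | $[5,7)$ | $[7,9)$ | $[9,11)$ | $[11,13)$ |
|---|---|---|---|---|---|
| arbitrary metrics | $\Theta(\ell^2)$ | $\Theta(\ell^{3/2})$ | $\Theta(\ell^{4/3})$ | $\ell^{5/4\pm o(1)}$ | $\Theta(\ell^{6/5})$ |
| real instances | $\Theta(\ell^2)$ | $\Theta(\ell^{3/2})$ | $\Theta(\ell^{4/3})$ | $\Theta(\gamma_4(\ell))$ | $\Theta(\ell^{6/5})$ |

## 3 Algorithms for hidden cluster problems

Fix an optimal solution $(C,\sigma^*,K^*)$, and assume $K^*\ne\emptyset$. Our algorithms try all sets of centers, so in the analysis we take $C$ as known.

For a dimension $j$, let $G_j$ be the graph on $C$ in which $u$ and $v$ are adjacent when $d_j(u,v)\le2r$. For a set $J$ of dimensions, let $G_J=\bigcap_{j\in J}G_j$, where $G_\emptyset$ is complete. The *list* of a point $x$ is
$$\Lambda_J(x)=\{c\in C: d_j(x,c)\le r\text{ for all }j\in J\}.$$
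Every list is a clique of $G_J$. If $J\subseteq K^*$, then $\sigma^*(x)\in\Lambda_J(x)$.

We write $B_G(v,i)$ for the ball of radius $i$ about $v$ in a graph $G$, and put $\lambda=\ell^{1/s}$.

### 3.1 Keeping the optimal number of dimensions

**Intuition.** We build a set $J\subseteq K^*$, so that $G_J$ shrinks. Guessing a member of $K^*$ costs a factor $n$. We pay this price only for dimensions that damage distances in $G_J$ severely, and this can happen only a limited number of times.

The remaining dimensions are divided into types, whose number depends only on $\ell$. All surviving dimensions of one type can be used together at radius $(2s+1)r$. If some type is numerous, it can *replace* the part of $K^*$ not yet accounted for. If no type is numerous, that part of $K^*$ is dense among the candidates, and its members are cheap to find. The set we return need not contain $K^*$.

Let $G\supseteq G'$ be graphs on $C$. We call the step from $G$ to $G'$ *mild* under the following condition, and *severe* otherwise.

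- For arbitrary metrics: every clique of $G$ is contained in a ball of radius $s$ of $G'$.
- For real instances: the ends of every edge of $G$ are at distance at most $2s-1$ in $G'$.

Put $g=\lfloor2s\ell^{1+1/s}\rfloor$ in the first case and $g=\gamma_s(\ell)$ in the second. We use the potential
$$\Phi(G)=\sum_{v\in C}\sum_{i=1}^s\phi_{v,i}(G),\qquad \phi_{v,i}(G)=\frac{\min\{|B_G(v,i)|,\,2\lambda^i\}}{\lambda^{i-1}}.$$
No term increases when edges are deleted, and $0\le\Phi\le2s\lambda\ell$.

**Lemma 1** *For every graph $G'$ on $C$ and every nonempty $Q\subseteq C$, there are $i\in\{1,\dots,s\}$ and $u\in Q$ such that $|B_{G'}(u,i-1)|\ge\lambda^{i-1}$, and $|B_{G'}(v,i)|\le\lambda^i$ for all $v\in Q$.*

*Proof.* Take the largest $i\le s$ for which some $u\in Q$ satisfies the first inequality; $i=1$ always qualifies. The second inequality follows from maximality if $i<s$, and from $\lambda^s=\ell$ if $i=s$. ∎

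**Lemma 2** *A decreasing sequence of graphs on $C$ has at most $g$ severe steps.*

*Proof.* For arbitrary metrics, we show that a severe step from $G$ to $G'$ lowers $\Phi$ by at least 1. Let $Q$ be a clique of $G$ that lies in no ball of radius $s$ of $G'$. Take $i$ and $u$ from Lemma 1.

Let $p\in B_{G'}(u,i-1)$. Since $Q$ is a clique of $G$, we have $p\in B_G(v,i)$ for every $v\in Q$. Since $Q\not\subseteq B_{G'}(p,s)$, we have $p\notin B_{G'}(v,i)$ for some $v\in Q$. Hence the numbers
$$y_v=|B_G(v,i)|-|B_{G'}(v,i)|,\qquad v\in Q,$$
sum to at least $\lambda^{i-1}$. As $|B_{G'}(v,i)|\le\lambda^i$, the term $\phi_{v,i}$ drops by at least $\min\{y_v,\lambda^i\}/\lambda^{i-1}$. These drops sum to at least 1.

For real instances, choose at each severe step an edge of the old graph whose ends are at distance more than $2s-1$ in the new graph. This edge is deleted in that step, so the chosen edges are distinct. Suppose they contain a cycle of length at most $2s$, and let $e$ be its earliest chosen edge. The other edges of the cycle survive the step at which $e$ is chosen. They join the ends of $e$ by a path of length at most $2s-1$, a contradiction. So at most $\gamma_s(\ell)$ edges are chosen. ∎

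The *type* of a dimension $j$ is the graph $G_j$. For real instances, the type also records the order of the centers in coordinate $j$, with ties broken by index. There are at most $\theta=2^{\binom\ell2}\ell!$ possible types. Relative to a set $J$, we call $j$

- *alive* if $\Lambda_{J\cup\{j\}}(x)\ne\emptyset$ for all $x$;
- *settled* if $G_J\subseteq G_j$;
- *mild* or *severe* according to the step from $G_J$ to $G_J\cap G_j$.

The last two notions depend only on the type of $j$, so we apply them to types as well. For a mild type $\tau$, let $K(J,\tau)$ be the set of alive dimensions that are settled or have type $\tau$.

**Lemma 3** *If $\tau$ is mild, then an assignment of radius at most $(2s+1)r$ on $K(J,\tau)$ can be found in polynomial time.*

*Proof.* We may assume $K(J,\tau)\neq\emptyset$, so all lists are nonempty. Let $G'$ be the intersection of $G_J$ with the graph of $\tau$. Every $j\in K(J,\tau)$ has $G'\subseteq G_j$.

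Fix a point $x$. In each alive dimension, $x$ is within $r$ of some member of $\Lambda_J(x)$. It therefore suffices to find $p\in C$ with
$$d_j(c,p)\le2sr\quad\text{for all }c\in\Lambda_J(x)\text{ and }j\in K(J,\tau).$$

For arbitrary metrics, take any $p$ with $\Lambda_J(x)\subseteq B_{G'}(p,s)$.

For real instances, let $u$ and $v$ be the first and last members of $\Lambda_J(x)$ in the order of $\tau$. They are joined in $G'$ by a path of length at most $2s-1$. Choose $p$ on this path, at most $s-1$ steps from $u$ and at most $s$ steps from $v$. Let $c\in\Lambda_J(x)$.

If $j$ has type $\tau$, then both $u$ and $v$ are within $2sr$ of $p$ in coordinate $j$. So is $c$, which lies between them. If $j$ is settled, then $c$ equals or is adjacent to $u$ in $G_J\subseteq G_j$. So $c$ is at most $s$ steps from $p$ in $G_j$. ∎

To find members of dense sets deterministically, we use two-point sampling [7]. Put
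$$\nu=\lceil n^{1/\ell}\rceil,\qquad\delta=\frac1{\theta\ell^2\nu},\qquad w=\frac{2\ell^2}{\delta}.$$

**Lemma 4** *For every nonempty set $P$ of dimensions, one can construct a family $\mathcal W(P)$ of at most $4n^2$ subsets of $P$, each of size at most $w$, with the following property. Given fewer than $\ell^2$ subsets of $P$, each of size at least $\delta|P|$, some member of $\mathcal W(P)$ meets them all.*

*Proof.* If $|P|\le w$, take $\{P\}$. Otherwise identify $P$ with a subset of $\mathbb Z_\pi$, for a prime $\pi\in[|P|,2|P|]$. Take the sets $P\cap\{a+ib:0\le i<w\}$ for $a,b\in\mathbb Z_\pi$.

For random $a$ and $b$, the $w$ terms $a+ib$ are uniform and pairwise independent. By Chebyshev's inequality, they miss a given set of density at least $\delta/2$ with probability at most $2/(w\delta)=1/\ell^2$. A union bound finishes the proof. ∎

**The algorithm.** Let $P(J)$ be the set of dimensions that are alive, mild and not settled. The algorithm is given in Figure 1.

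> 1. For each set $C\subseteq F$ of $\ell$ centers, start from $J=\emptyset$. Explore all sequences of the following moves that keep $|J|\le\binom\ell2$.
>    - *Single move* (at most $g$ times): add any new dimension to $J$.
>    - *Batch move* (at most $\ell$ times): choose $W\in\mathcal W(P(J))$ and add a nonempty subset of $W$ to $J$.
> 2. For each $J$ reached and each mild type $\tau$, record $K(J,\tau)$ with the assignment of Lemma 3.
> 3. Return the largest set recorded.

*Figure 1: Keeping the optimal number of dimensions*

**Lemma 5** *Some recorded set has size at least $|K^*|$.*

*Proof.* We describe a sequence of moves that maintains $J\subseteq K^*$. Throughout, every member of $K^*$ is alive. Let $U$ be the set of members of $K^*$ that are not settled. It can only shrink as $J$ grows.

If some member of $K^*$ is severe, add it by a single move. By Lemma 2 this happens at most $g$ times.

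Otherwise $U\subseteq P(J)$. If $U$ is empty, then $K^*\subseteq K(J,\tau)$ for any settled type $\tau$, and we are done. If some type $\tau$ has at least $|U|>0$ members in $P(J)$, then
$$|K(J,\tau)|\ge|K^*\setminus U|+|U|=|K^*|,$$
and again we are done.

In the remaining case, $|P(J)|<\theta|U|$. For each edge $e$ of $G_J$, let $U_e=\{j\in U:e\notin G_j\}$. These sets cover $U$. Call $e$ *popular* if $|U_e|\ge|U|/(\ell^2\nu)$. At least one edge is popular, and every popular edge has $|U_e|\ge\delta|P(J)|$.

By Lemma 4, one batch move can add a member of $U_e$ for each popular $e$. This deletes all popular edges from $G_J$. Any member of $K^*$ that is still not settled lies in $U_e$ for an unpopular $e$, so fewer than $|U|/\nu$ remain. Since $\nu^\ell\ge n$, the set $U$ is empty after at most $\ell$ batch moves.

Each move deletes at least as many edges as it adds dimensions. Hence the process ends, and $|J|\le\binom\ell2$ throughout. ∎

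For each $C$, there are $2^{O(\ell^2)}$ ways to choose the kinds and sizes of the moves. As $w=2^{O(\ell^2)}n^{1/\ell}$, the number of sequences explored is at most
$$2^{O(\ell^2)}\,n^g\,(4n^2)^\ell\,w^{\binom\ell2}\le2^{O(\ell^4)}n^{g+3\ell}.$$
Mildness can be tested in time $2^{O(\ell)}$. We have proved the following.

**Theorem 6** *For every $s\ge1$, the $L_\infty$ hidden cluster problem has a deterministic $(2s+1,1)$-approximation algorithm with running time $2^{O(\ell^4)}m^{\ell+O(1)}n^{g+3\ell+O(1)}$. Here $g\le2s\ell^{1+1/s}$ for arbitrary metrics, and $g=\gamma_s(\ell)$ for real instances.*

**Remark.** The hidden constants do not depend on $s$. Taking $s=\lceil\lg\ell\rceil$ gives an $(O(\lg\ell),1)$-approximation for real instances with exponent $O(\ell)$.

### 3.2 Giving up dimensions

**Intuition.** We now guess a dimension only if it lowers $\Phi$ by at least $t$. When no such dimension remains, each member of $K^*$ changes the balls of $G_J$ only slightly. After sampling, the relevant part of this change can be described in $O(t\lg^2\ell)$ bits. We keep the dimensions that share the most common description.

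Let $t\ge1$, and put $\kappa=\ln(4s\ell)$ and $\beta_t=2(s\ell^2+1)^{4\kappa t}$.

**Lemma 7** *There are sets $J',K'\subseteq K^*$ and a relation $\Gamma\subseteq C\times C$ such that:*

(a) *$|J'|\le2s\lambda\ell/t+1$ and $|K'|\ge|K^*|/\beta_t$;*

(b) *$d_j(v,p)\le2sr$ for all $(v,p)\in\Gamma$ and $j\in K'$;*

(c) *for every point $x$, some $p\in C$ has $\Lambda_{J'}(x)\times\{p\}\subseteq\Gamma$.*

*Proof.* Start from $J=\emptyset$. While some member of $K^*$ would lower $\Phi(G_J)$ by at least $t$, add it to $J$. At the end $|J|\le2s\lambda\ell/t$. Let $G=G_J$. Write $B$ for balls in $G$, and $B_j$ for balls in $G\cap G_j$.

For $1\le i\le s$, form $Z_i\subseteq C$ by including each center independently with probability $\min\{1,\kappa/\lambda^{i-1}\}$. Define a baseline $\Sigma_0$, and a *signature* $\Sigma_j$ for each $j\in K^*$, by
$$\begin{aligned}
\Sigma_0&=\{(v,i,p): p\in Z_i\cap B(v,i),\ |B(v,i)|\le2\lambda^i\},\\
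\Sigma_j&=\{(v,i,p): p\in Z_i\cap B_j(v,i),\ \text{and }(|B(v,i)|\le2\lambda^i\text{ or }|B_j(v,i)|\le\lambda^i)\}.
\end{aligned}$$

Consider the expected contribution of a pair $(v,i)$ to the symmetric difference $\Sigma_j\triangle\Sigma_0$.

- If $|B(v,i)|\le2\lambda^i$, it is at most $\kappa|B(v,i)\setminus B_j(v,i)|/\lambda^{i-1}$. This is $\kappa$ times the drop in $\phi_{v,i}$ from $G$ to $G\cap G_j$.
- If $|B(v,i)|>2\lambda^i$ and $|B_j(v,i)|\le\lambda^i$, it is at most $\kappa\lambda$, while $\phi_{v,i}$ drops by at least $\lambda$.
- Otherwise it is zero.

The total drop is less than $t$, so $\mathbf E|\Sigma_j\triangle\Sigma_0|\le\kappa t$.

Call $j$ *good* if $|\Sigma_j\triangle\Sigma_0|\le4\kappa t$ and, for each $i$, the set $Z_i$ meets every ball $B_j(u,i-1)$ of size at least $\lambda^{i-1}$. The probability that $j$ is not good is at most $1/4+s\ell e^{-\kappa}=1/2$. Fix samples for which at least half of $K^*$ is good.

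There are only $s\ell^2$ triples, so the good dimensions have at most $(s\ell^2+1)^{4\kappa t}$ distinct signatures. Let $K'$ be a largest set of good dimensions with a common signature $\Sigma$. Pick $j_0\in K'$, and set
$$J'=J\cup\{j_0\},\qquad\Gamma=\{(v,p):(v,i,p)\in\Sigma\text{ for some }i\}.$$
Part (a) is immediate. Part (b) holds because $(v,i,p)\in\Sigma_j$ implies $p\in B_j(v,i)$.

For (c), the list $Q=\Lambda_{J'}(x)$ is a nonempty clique of $G\cap G_{j_0}$. Apply Lemma 1 to this graph to get $i$ and $u$. Since $j_0$ is good, there is $p\in Z_i\cap B_{j_0}(u,i-1)$. Every $v\in Q$ has $p\in B_{j_0}(v,i)$ and $|B_{j_0}(v,i)|\le\lambda^i$. Hence $(v,i,p)\in\Sigma$. ∎

**The algorithm.** Try every $C$, every $J'$ of the size allowed in (a), and every relation $\Gamma$. Whenever (c) holds, assign each point to a center $p$ as in (c). Keep all dimensions in which this assignment has radius at most $(2s+1)r$, and return the best result.

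For the choice in Lemma 7, we have $\sigma^*(x)\in\Lambda_{J'}(x)$. So for every $j\in K'$,
$$d_j(x,p)\le d_j(x,\sigma^*(x))+d_j(\sigma^*(x),p)\le(2s+1)r,$$
and all of $K'$ is kept.

**Theorem 8** *For fixed $s$ and every $t\ge1$, there is a deterministic $(2s+1,\,2^{O(t\lg^2\ell)})$-approximation algorithm with running time $2^{O(\ell^2)}m^{\ell+O(1)}n^{2s\ell^{1+1/s}/t+O(1)}$.*

The bound stated in Section 2 follows by taking $t=c\,\ell^b/\lg^2\ell$ for a small constant $c$. When this value is below 1, use Theorem 6 instead.

## 4 Hardness of hidden cluster problems

A *2-CSP* $\Psi$ has $k$ variables with values in $[R]=\{1,\dots,R\}$, and $M$ constraints. Each constraint lists the allowed pairs of values for two distinct variables. Let $\mathrm{val}(\Psi)$ be the largest fraction of constraints that can be satisfied together, and let $N\ge\max\{k,R,M\}$ be the size of $\Psi$. The *$\epsilon$-gap problem* is to distinguish $\mathrm{val}(\Psi)=1$ from $\mathrm{val}(\Psi)\le\epsilon$. We use three known results.

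**Fact A** (standard). *Under ETH there is $c_0>0$ such that, for every sufficiently large fixed $k$, satisfiability of bipartite 2-CSPs with $k$ variables on each side cannot be decided in time $O(N^{c_0k})$.*

To see this, apply the sparsification lemma [14] to a 3-SAT formula. Split its clauses into $k$ equal groups and its variables into $k$ equal groups. Then require consistency between satisfying assignments to the former and assignments to the latter.

**Fact B** (Bafna, Karthik and Minzer [3]). *Under ETH, for every $\epsilon>0$ there is $\zeta>0$ such that the $\epsilon$-gap problem cannot be solved in time $f(k)N^{k/\lg^\zeta k}$ for any computable $f$.*

**Fact C** (Manurangsi [15, Theorem 9], with right degree 2). *Under Gap-ETH, for every $\epsilon>0$, the $\epsilon$-gap problem cannot be solved in time $f(k)N^{o(k)}$ for any $f$.*

### 4.1 A reduction from constraint satisfaction

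To obtain a superlinear exponent, we must store many more than $\ell$ variables in $\ell$ clusters. We give each variable a small tuple of centers and a group of points. The value of the variable is encoded by how these points are divided among those centers. A dimension that tests the variable pulls its centers apart, while keeping the other tuples together.

A *frame* of width $q\ge2$ consists of the following.

- A set $V$ of $\ell$ *hubs* and a set $E$ of *blocks*. Each block $e$ has hubs $e(1),\dots,e(q)$, not necessarily distinct.
- A family $\mathcal O$ of subsets of $E$.
- For each $O\in\mathcal O$, a metric space $X_O$ with marked *sites*. Each hub $v$ has a site $[v]$. Each block $e\notin O$ has a site $[e]$, within distance 1 of every $[e(i)]$. Each block $e\in O$ has $q$ sites $[e,1],\dots,[e,q]$, called its *ports*, with $[e,i]$ within distance 1 of $[e(i)]$.

The frame is *$\alpha$-rigid* if it satisfies (R1) below, and *strongly $\alpha$-rigid* if it satisfies all three conditions.

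- **(R1)** For every block $e$ and hub $v$, there is an $i$ such that $[v]$ is farther than $\alpha$ from $[e,i]$ in every $X_O$ with $e\in O$.
- **(R2)** For all blocks $e\ne e'$, there is an $i$ such that every site of $e'$ is farther than $\alpha$ from $[e,i]$ in every $X_O$ with $e\in O$.
- **(R3)** In every $X_O$, each port is farther than $\alpha$ from some port of the same block.

Assume $\ell\ge3$, and put $L=\lceil q\ln\ell\rceil+1\geq q$. We need a family $\mathcal H$ of maps $[R]\to[q]$ such that every partial map defined on at most $L$ values extends to a member of $\mathcal H$.

Take a prime $\pi\in(R,2R]$. By [11], for every set of at most $L$ values, one of the maps $a\mapsto(ca\bmod\pi)\bmod L^2$ with $1\le c<\pi$ is injective on that set. Composing these with all maps into $[q]$ gives a suitable family, of size at most $2Rq^{L^2}$.

**The instance.** Let $\Psi$ be a 2-CSP whose variables are blocks of the frame, and let $t\ge1$ be an integer. A *certificate* is a constraint together with one of its allowed pairs.

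There is one dimension $j$ for each $t$-tuple of certificates that gives no variable two different values. Let $O(j)$ be the set of variables occurring in it. We say that $(\Psi,t)$ *fits* the frame if always $O(j)\in\mathcal O$. In that case, dimension $j$ carries the metric space $X_{O(j)}$.

The points are the hubs, together with a point $x_{e,h}$ for each $e\in E$ and $h\in\mathcal H$. In dimension $j$:

- the hub $v$ is at $[v]$;
- $x_{e,h}$ is at $[e]$ if $e\notin O(j)$;
- $x_{e,h}$ is at the port $[e,h(a)]$ if $j$ gives $e$ the value $a$.

We set $r=1$, and either $F=V$ or $F=S$. Note that $n\le N^{3t}$, and that $m\le f(\ell)N$, where $f(\ell)$ depends only on the frame.

If $\Psi$ has a satisfying assignment $(a_e)$, then $\mathrm{OPT}\ge M^t$. Indeed, keep the $M^t$ tuples that agree with it, use the hubs as centers, and assign $x_{e,h}$ to $e(h(a_e))$.

For the converse, assume in the rest of this subsection that either $F=V$ and the frame is $\alpha$-rigid, or $F=S$ and the frame is strongly $\alpha$-rigid. Let $(C,\sigma,K)$ be a solution of radius at most $\alpha$. Let $A_e$ be the set of values given to $e$ by the dimensions in $K$. Call $e$ *occupied* if some $x_{e,h}$ is a center. At most $\ell$ blocks are occupied, and none are if $F=V$.

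**Lemma 9** *If $e$ is not occupied, then $|A_e|\le q-1$. In all cases, $|A_e|<L$.*

*Proof.* Suppose that $e$ is not occupied and that $A_e$ contains distinct values $a_1,\dots,a_q$. Choose $h\in\mathcal H$ with $h(a_i)=i$ for all $i$. The center $\sigma(x_{e,h})$ is a hub or a point of another block. Take the index $i$ supplied for it by (R1) or (R2). In a dimension of $K$ that gives $e$ the value $a_i$, the point $x_{e,h}$ is at $[e,i]$. This is farther than $\alpha$ from its center, a contradiction.

Now suppose that $e$ is occupied, so the frame is strongly $\alpha$-rigid. Suppose that dimensions $j_1,\dots,j_L\in K$ give $e$ distinct values $a_1,\dots,a_L$. By (R1)–(R3), in each of these dimensions every center is farther than $\alpha$ from some port of $e$.

Choose $i_1,\dots,i_L\in[q]$ uniformly and independently. A given center is within $\alpha$ of $[e,i_u]$ in dimension $j_u$, for all $u$, with probability at most $(1-1/q)^L<1/\ell$. So for some choice this holds for no center. Take $h\in\mathcal H$ with $h(a_u)=i_u$ for all $u$. Then $x_{e,h}$ cannot be assigned to any center, a contradiction. ∎

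Call a variable *fixed* if all certificates involving it give it the same value.

**Lemma 10** *Suppose that every variable that is not fixed occurs in at most $D$ constraints. Then*
$$|K|\le\big((q-1)^2\,\mathrm{val}(\Psi)\,M+\ell DL^2\big)^t.$$
*If $F=V$, the term $\ell DL^2$ can be omitted.*

*Proof.* Every member of $K$ is a $t$-tuple of certificates whose values lie in the sets $A_e$. We count such certificates.

A variable with $|A_e|\ge q$ is occupied and is not fixed. So at most $\ell D$ constraints involve such a variable, and none do if $F=V$. Each of these constraints contributes at most $L^2$ certificates.

For the other constraints, give each variable a uniformly random value from $A_e$, or any value if $A_e$ is empty. Each certificate being counted agrees with this assignment with probability at least $(q-1)^{-2}$. The certificates that agree with an assignment belong to distinct satisfied constraints, so there are at most $\mathrm{val}(\Psi)M$ of them. Taking expectations gives the bound. ∎

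**Lemma 11** *Let $\rho\ge2$ be an integer, and let $\epsilon=1/(2\rho(q-1)^2)$. Suppose there is an $(\alpha,\beta)$-approximation algorithm with exponent $g(\ell)\ge1$, where $\beta<\rho^t$. Then the $\epsilon$-gap problem, for instances $\Psi$ such that $(\Psi,t)$ fits the frame, can be solved in time $f(\ell)N^{O(t\,g(\ell)+\rho\ell L^2)}$.*

*Proof.* Let $z=4\rho\ell L^2$. Enumerate all assignments to the $z$ variables of largest degree, or to all variables if there are fewer. For each assignment, delete the allowed pairs that disagree with it. This never increases the value, and if $\Psi$ is satisfiable then so is one of the resulting instances.

In each resulting instance, the variables that are not fixed have degree at most $D=2M/z$. Hence $\ell DL^2\le M/(2\rho)$.

Build the hidden cluster instance for each of them, and run the algorithm. If $\Psi$ is satisfiable, some run returns at least $M^t/\beta>(M/\rho)^t$ dimensions. If $\mathrm{val}(\Psi)\le\epsilon$, then by Lemma 10 every run returns at most $(M/\rho)^t$. There are at most $N^z$ runs. ∎

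### 4.2 Hardness for arbitrary metrics

It remains to build frames with many blocks. For width 2 this leads to the girth problem. A larger width avoids that problem: the hubs of a block may be joined in pairs by short paths, as long as no single site is close to *all* of them.

**Lemma 12** *Let $s\ge1$ and $0<\eta<1/s$, and put $q=\lceil5/(s\eta)\rceil$. For all sufficiently large $\ell$, there is a frame of width $q$ with $\ell$ hubs and $k=\lceil\ell^{1+1/s-\eta}\rceil$ blocks, in which $\mathcal O$ contains all subsets of $E$. It is strongly $\alpha$-rigid for every $\alpha<2s+3$.*

*Proof.* Choose all the hubs $e(i)$ uniformly and independently. Let $I$ be the bipartite graph on $V\cup E$ that joins each block to its hubs. We claim that with probability $1-o(1)$:

> $(*)$ For every block $e$ and every node $y\ne e$ of $I$, some $e(i)$ is at distance more than $2s+1$ from $y$ in $I-e$.

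Let $\Delta=2qk/\ell=\Theta(\ell^{1/s-\eta})$. By a Chernoff bound, all hubs have degree at most $\Delta$ with probability $1-o(1)$.

Fix $e$ and $y$, and condition on a graph $I-e$ in which all hubs have degree at most $\Delta$. The number of hubs within distance $2s+1$ of $y$ is at most
$$q(s+1)(q\Delta)^s=O(\ell^{1-s\eta}).$$
The hubs of $e$ are independent of $I-e$. So they all lie in this set with probability $O(\ell^{-s\eta q})=O(\ell^{-5})$. There are $O(\ell^4)$ pairs $(e,y)$, and the claim follows.

Fix a graph $I$ satisfying $(*)$. For $O\subseteq E$, form a graph $I_O$ by deleting each $e\in O$ and attaching a new leaf $[e,i]$ to $e(i)$ for each $i$. Let $X_O$ be its shortest-path metric, truncated at $2s+3$. This defines a frame.

Let $e\in O$. Remove the ports of $e$ from $I_O$, and send every other port to its block. This maps paths to walks of the same length in $I-e$. So if a site of a node $y\ne e$ is within distance $2s+2$ of $[e,i]$, then $y$ is within distance $2s+1$ of $e(i)$ in $I-e$. Distances are integers, so the index in $(*)$ gives (R1) and (R2).

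For (R3), given a port $[e,i']$, take the index $i$ that (R1) gives for the hub $e(i')$. It differs from $i'$, and every path from $[e,i']$ to $[e,i]$ passes through $e(i')$. ∎

**Theorem 13** *Assume ETH. Let $s\ge1$, $\alpha<2s+3$, $0\le b\le1/s$ and $\eta>0$. No $(\alpha,2^{\ell^b})$-approximation algorithm for the $L_\infty$ hidden cluster problem has exponent $\ell^{1+1/s-b-\eta}$. This holds for both free and specified centers.*

*Proof.* We may assume $\eta<1/s$. Suppose such an algorithm exists. Given a 2-CSP with $k$ variables, where $k$ is large, let $\ell$ be the least integer with $\ell^{1+1/s-\eta/2}\ge k$.

Take the frame of Lemma 12 with parameter $\eta/2$. It can be found by exhaustive search, in time depending only on $\ell$. Identify the variables with distinct blocks, and apply Lemma 11 with $\rho=2$ and $t=\lfloor\ell^b\rfloor+1$.

Here $q$ is a constant and $L=O(\lg\ell)$. So we solve the $\epsilon$-gap problem, for a constant $\epsilon>0$, with exponent
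$$O(\ell^{1+1/s-\eta}+\ell\lg^2\ell)=k^{1-\Omega(1)}.$$
This contradicts Fact B. ∎

The proof uses only large $\ell$. Taking $b$ small therefore rules out exponent $\ell^{1+1/s-\eta}$ whenever $\beta\le2^{\ell^{o(1)}}$. This includes every constant $\beta$ and every polynomial in $\ell$.

### 4.3 Hardness for real instances

On the line we stretch one edge of a graph of large girth. A constraint involves two variables, so we use two disjoint copies of the graph.

**Lemma 14** *For $s\ge1$ and $\ell\ge4$, there is a frame of width 2 with $\ell$ hubs in which every $X_O$ is the real line. Its blocks form two sets $E_1$ and $E_2$, each of size at least $\gamma_s(\ell)/20$, and $\mathcal O=\{\{e_1,e_2\}:e_1\in E_1,\ e_2\in E_2\}$. It is $\alpha$-rigid for $\alpha<2s+3$, and strongly $\alpha$-rigid for $\alpha<2s+2$.*

*Proof.* Start with a graph attaining $\gamma_s(\ell)$. A random set of $\lfloor\ell/2\rfloor$ vertices spans at least a tenth of its edges in expectation. Passing to a bipartite subgraph loses at most half of those. We obtain a graph $H$ on $\lfloor\ell/2\rfloor$ vertices, with at least $\gamma_s(\ell)/20$ edges and no cycle shorter than $2s+2$.

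The hubs and blocks are the vertices and edges of two disjoint copies of $H$. If $\ell$ is odd, add an isolated vertex to one copy.

For an edge $e=uv$, define on the vertices of its copy
$$\psi_e(y)=2\min\{\mathrm{dist}_{H-e}(u,y),\,2s+1\}-(2s+1).$$
All values are odd integers. We have $\psi_e(u)=-(2s+1)$ and, by the girth bound, $\psi_e(v)=2s+1$. Across any other edge, $\psi_e$ changes by at most 2.

Place each hub $y$ at $\psi_e(y)$, and each edge other than $e$ at the midpoint of its ends. Place the two ports of $e$ at $-(2s+2)$ and $2s+2$. For $O=\{e_1,e_2\}$, lay out the first copy using $e_1$ and the second using $e_2$, and translate the second by $10s+10$. Sites in different copies are then more than $2s+3$ apart.

Within the copy containing $e$, the layout depends only on $e$. Every odd integer is at least $2s+3$ from one of $\pm(2s+2)$, which gives (R1). Every real number is at least $2s+2$ from one of them, which gives (R2) and (R3) for $\alpha<2s+2$. ∎

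**Theorem 15** *Let $s\ge1$ and $\alpha<2s+3$, and consider real instances.*

(a) *Under ETH, there is $c>0$ such that, for every sufficiently large fixed $\ell$, no $(\alpha,1)$-approximation algorithm for specified centers runs in time $O((mn)^{c\gamma_s(\ell)})$.*

(b) *Under Gap-ETH, for every constant $\beta$, no $(\alpha,\beta)$-approximation algorithm for specified centers has exponent $o(\gamma_s(\ell))$. If $\alpha<2s+2$, the same holds for free centers.*

*Proof.* Use the frame of Lemma 14 with $t=1$. Every bipartite 2-CSP with at most $\gamma_s(\ell)/20$ variables on each side fits it.

(a) If $\Psi$ is satisfiable, the algorithm returns at least $M$ dimensions. Otherwise Lemma 10, with $q=2$ and $F=V$, shows that it returns at most $\mathrm{val}(\Psi)M<M$. For fixed $\ell$ we have $mn=O(N^4)$. A sufficiently small $c$ therefore contradicts Fact A.

(b) Fix an integer $\rho>\beta$, and take an instance of the $1/(4\rho)$-gap problem with $k$ variables. Split the variables into two sides so that at least half of the constraints cross, and discard the other constraints. This gives a bipartite instance of the $1/(2\rho)$-gap problem.

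Let $\ell$ be the least integer with $\gamma_s(\ell)\ge20k$. Deleting a vertex of minimum degree shows that $\gamma_s(\ell-1)\ge(1-2/\ell)\gamma_s(\ell)$, so $\gamma_s(\ell)=O(k)$. Lemma 11 now solves the gap problem with exponent
$$o(\gamma_s(\ell))+O(\ell\lg^2\ell)=o(k),$$
where we used $\gamma_s(\ell)=\Omega(\ell^{1+1/(2s-1)})$. This contradicts Fact C. ∎

Theorems 6 and 15(a) together give the following.

**Corollary 16** *Assume ETH, let $s\ge1$, and let $2s+1\le\alpha<2s+3$. For real instances with a given set of permitted centers, the optimal exponent of $(\alpha,1)$-approximation is $\Theta(\gamma_s(\ell))$. In particular, exponent $o(\ell^{1+1/s})$ is achievable if and only if $\gamma_s(\ell)=o(\ell^{1+1/s})$.*

## 5 Further work

Our results leave several questions open.

(i) **Free centers on the line**: For arbitrary metrics, the thresholds are the odd integers whether or not the centers are specified. For real instances with free centers and $2s+2\le\alpha<2s+3$, we only place the exponent between $\gamma_{s+1}(\ell)$ and $\gamma_s(\ell)$, up to constant factors. Which is right?

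(ii) **Lower-order factors**: For arbitrary metrics and $\beta=1$, is the exponent $\Theta(\ell^{1+1/s})$ for every $s$? A negative answer, with $F$ part of the input, would refute either ETH or the girth conjecture.

(iii) **Other objectives**: What is the trade-off when centers may be placed anywhere in $\mathbb R^n$? What is it when the selected dimensions are combined by an $L_p$ norm with $p<\infty$?
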